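# FlatRepair: Near-Optimal Factorization Bandits with Slowly Converging Estimates, Sparse Explanations, and Adaptive Candidate Sets

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Online learning; Factorization bandit; Minimax regret

**ABSTRACT**

The regret theorem for the explainable recommender O$^3$ERS assumes that its estimates of the user and item latent vectors converge geometrically. We show that much less suffices. For $M$ users, $N$ items, $T$ rounds and adaptively chosen candidate sets of any size, our algorithm FlatRepair has regret $\tilde O\big(\sqrt{(M+N)T}+\sum_t\alpha_t\beta_t\big)$ at fixed dimension, where $\alpha_t$ and $\beta_t$ bound the errors of the user and item estimates. Only the product of the errors matters, so fourth-root convergence is enough, and this exponent is sharp. When users' tags span the latent space, they provide such estimates without any convergence assumption, even if they are sparse and delayed and their vectors are unknown. For $M=N$, about $\sqrt{NT}$ tags in total reduce the minimax regret from $N^{1-o(1)}\sqrt T$ to $\tilde O(\sqrt{NT})$, and polynomially fewer do not attain this rate. The results are statistical: FlatRepair takes exponential time.

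## 1. Introduction

A tag-based explainable recommendation system receives clicks on the items it recommends and tags that users attach to them. Liang et al. [1] model both signals by latent vectors and propose the bandit algorithm O$^3$ERS. Their Theorem 1 states a regret of order $\sqrt T\log T$, in which tags reduce certain log-determinants. That theorem leaves two problems open.

**Problem 1:** How accurate must the estimates of the latent vectors be?

The analysis in [1] assumes $q$-linear convergence, meaning that the estimation errors decay geometrically with the round index. This is motivated by a local convergence result for alternating least squares on fixed data [3]. Estimates built from noisy feedback cannot be expected to converge so fast.

**Problem 2:** How much do explanations help, and how many are needed?

Without such estimates, the best general guarantee we know for candidate sets of size $K$ is $\tilde O(\sqrt{K(M+N)T})$ [4]. For $K=M=N$, this is no better than serving every user separately. The bound in [1] does not say whether tags can remove the factor $\sqrt K$.

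We address both problems with a new algorithm, FlatRepair. Suppressing polynomial factors in the dimension, our contributions are as follows.

1. We prove regret $\tilde O(\sqrt{(M+N)T}+\sum_t\alpha_t\beta_t)$ for arbitrary estimates with known error bounds, against adaptive users and candidate sets (Theorem 1). Latent coordinates for which no estimate is available add $\tilde O(\sqrt{K(M+N)T})$.
2. We construct the estimates from tags. With effective rate $\rho$ and delay $D$, the error term becomes $\tilde O(\sqrt{MN}(D+1/\rho))$ (Corollary 1).
3. We prove nearly matching lower bounds, including at arbitrarily long horizons (Theorem 2). For $M=N$ and constant errors $\alpha,\beta\ge\sqrt{N/T}$, the minimax regret is $\min\{\sqrt{NT}+\alpha\beta T,\sqrt{KNT}\}$, up to logarithms and a factor $K^{o(1)}$ (Corollary 2).

Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

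## 2. Related Work

We review two groups of results and then credit the techniques we use.

### 2.1. Factorization and Low-Rank Bandits

The convergence hypothesis of [1] comes from hLinUCB and FactorUCB [2]. Other work avoids it by restricting the environment. Jain and Pal [6] obtain square-root regret at rank one when every user is served in every round. Jedra et al. [7] obtain $\tilde O((M+N)^{3/4}\sqrt T)$ for random users and incoherent, well-conditioned matrices. For random users in $r$ clusters, Lu and Zhang [9] attain $\tilde O(\sqrt{r(M+N)T})$, matching the lower bound of Lee et al. [8]. In [6–9], all items are available in every round.

### 2.2. Bandits with Adaptive Candidate Sets

SquareCB [4], run over a net of low-rank matrices, gives $\tilde O(\sqrt{K(M+N)T})$. Given estimates, one could instead linearize the reward and obtain a linear bandit of dimension about $M+N$. Even with no linearization error, the optimal general bound for such bandits, due to Jin [5], is $\tilde O(K^{1/4}\sqrt{(M+N)T})$. Das and Sinha [10] exploit arm-specific parameters, but need a stochastic diversity condition. Finally, treating the user estimates as exact features costs their error to first order. For tags of rate $\rho$, this cost is about $\sqrt{MT/\rho}$.

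In conclusion, we know of no earlier bound that is both free of polynomial dependence on $K$ and of second order in the estimation errors.

### 2.3. Sources of Our Techniques

The closest method is that of Jin [5], whose experts are short sequences of *repairs* made by a process that knows the true parameter. We use the same device. What is new is that one repair acts on a whole block of $k$ items and makes progress of order $k$. Only about $N/k$ repairs are then needed, which cancels the factor $k$ paid to test experts on that block.

Projecting out a nuisance term, and the resulting product of errors, are ideas from semiparametric estimation [11, 12]. Our blocks use outlier removal [14], and our accuracy levels follow [15]. We use determinant doubling from [13] and uncertainty weights as in [23]. The aggregator combines bandit exponential weights [16] with tests in the style of hypothesis selection [17]. The lower bound applies the second-moment method [22] to a recursive product of Ruzsa–Szemerédi graphs [18, 19]. Such graphs also hide matchings in streaming lower bounds [20].

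## 3. Methodology

We first define the model, then describe FlatRepair, and finally analyze its regret.

### 3.1. Notations and Problem Settings

User $u\in[M]$ and item $a\in[N]$ have unknown *shared* vectors $\boldsymbol m_u,\boldsymbol n_a\in\mathbb R^d$ and *personal* vectors $\boldsymbol g_u,\boldsymbol h_a\in\mathbb R^{d'}$. Each tag $v$ in a finite vocabulary has an unknown vector $\boldsymbol s_v\in\mathbb R^{2d}$. The vectors $(\boldsymbol m_u,\boldsymbol g_u)$, $(\boldsymbol n_a,\boldsymbol h_a)$ and $\boldsymbol s_v$ have norm at most one. As in [1], the feedback is

$$r^{rec}_{u,a}=\mu(u,a)+\eta^{rec},\qquad \mu(u,a)=\boldsymbol m_u^\top\boldsymbol n_a+\boldsymbol g_u^\top\boldsymbol h_a,\tag{1}$$

$$r^{exp}_{u,a,v}=\boldsymbol s_v^\top(\boldsymbol m_u,\boldsymbol n_a)+\eta^{exp}.\tag{2}$$

Each noise is centered and $1$-sub-Gaussian, conditionally on the past and on the current choices.

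In round $t$, the environment chooses a user $u_t$ and a nonempty set $\mathcal A_t$ of at most $K\le N$ items. It may use the latent vectors and the whole past. The learner picks $a_t\in\mathcal A_t$ and observes a click reward $r_t$. We call this a *visit* of both $u_t$ and $a_t$. With $\mu_t=\mu(u_t,\cdot)$, the regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_t(a)-\mu_t(a_t)\Big).$$

We call the available estimates *profiles*. They need only be correct up to unknown linear maps.

**Assumption 1. (Profiles)** *Before acting, the learner has vectors $x_t,z_t(a)\in\mathbb R^p$ of norm at most one and radii $\alpha_t,\beta_t(a)$, for $a\in\mathcal A_t$. There are fixed unknown matrices $P,Q$, with operator norms at most a known $B\ge1$, such that*

$$\|Px_t-\boldsymbol m_{u_t}\|\le\alpha_t,\qquad\|Qz_t(a)-\boldsymbol n_a\|\le\beta_t(a).\tag{3}$$

The profiles may be adversarial subject to (3). If the personal vectors are estimated too, as assumed in [1], we append them to the shared vectors and set $d'=0$.

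Throughout, $C$ and $c$ in bounds denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Table 1 lists the parameters for a confidence level $\delta\in(0,1)$.

**Table 1.** Main parameters

| Notation | Definition |
|---|---|
| $\iota,\ \delta_0,\ \Lambda$ | $\log(8MNBT/\delta),\quad e^{-2\iota},\quad 8p\iota$ |
| $\mathcal D$ | $\Lambda^4N+\big(\Lambda(d+d')+Kd'\big)(M+N)$ |
| $L$ (levels) | $\lfloor\frac12\log_2(T/(\iota^3\mathcal D))\rfloor$ |
| $J$ (block sizes) | $\lceil\log_2K\rceil+1$ |
| $\tau_\ell,\ \epsilon_\ell$ (accuracies) | $2^{-\ell},\quad\tau_\ell/(25\Lambda^{3/2})$ |
| $\theta_j,\ U_j$ (repair step and budget) | $2^j/(2\Lambda),\quad\lfloor200N\Lambda^42^{-j}\rfloor$ |

If $L<1$, our bound is trivial and the learner may act arbitrarily. We therefore assume $L\ge1$, which implies $\epsilon_L\ge1/T$.

The unit ball of $\mathbb R^k$ has a $1/(2T)$-net of size at most $(1+4T)^k$. Hence we can fix finite sets $\Phi,\Psi$ of $M\times N$ matrices with

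$$\log|\Phi|\le(d+d')(M+N)\iota,\qquad\log|\Psi|\le d'(M+N)\iota,$$

such that some $\phi^*\in\Phi$ is entrywise within $1/T$ of $\mu$, and some $\psi^*\in\Psi$ is entrywise within $1/T$ of $(\boldsymbol g_u^\top\boldsymbol h_a)$. We write $\phi_t,\psi_t$ for row $u_t$. These rows and $\mu_t$ are restricted to the set of items under discussion.

### 3.2. FlatRepair

Put $y_a=P^\top\boldsymbol n_a$ and $\nu_t=Q^\top(\boldsymbol m_{u_t}-Px_t)$, so that $\|y_a\|\le B$ and $\|\nu_t\|\le2B^2$. Then

$$\boldsymbol m_{u_t}^\top\boldsymbol n_a=x_t^\top y_a+\nu_t^\top z_t(a)+(\boldsymbol m_{u_t}-Px_t)^\top(\boldsymbol n_a-Qz_t(a)).\tag{4}$$

The last term has magnitude at most $\alpha_t\beta_t(a)$. We cancel the middle term by comparing each item with a well-spread combination of candidates.

**Lemma 1. (Flat Blocks)** *Any set of at most $K$ items with profiles $z(a)$ can be partitioned into possibly empty blocks $S_0,\dots,S_{J-1}$ with $|S_j|\le2^j$. Each nonempty block has a symmetric matrix $H$, computable from the profiles, with $0\preceq H\prec I$ and, for all $a,b\in S_j$,*

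$$|H_{ab}|\le\Lambda2^{-j},\quad\|H_a\|_2^2\le\Lambda2^{-j},\quad\|H_a\|_1\le\sqrt\Lambda,\quad\Big\|z(a)-\sum_bH_{ab}z(b)\Big\|\le\frac1{2B^2T}.$$

Here $H_a$ is row $a$. We learn the *contrast* $(I-H)\mu_t$ and the *smooth part* $H\mu_t$ separately. Each pair $(\ell,j)$, with $1\le\ell\le L$ and $0\le j<J$, is a *unit* with its own data.

#### 3.2.1. Phase 1: Online Learning

Fix a unit $(\ell,j)$, and let $S$ be its current block. The unit learns from measurements and audits.

**Measurements.** Each item has matrices $V_a,\bar V_a$, initially $B^{-2}I$, and a width $w_t(a)=\|x_t\|_{V_a^{-1}}$. An *expert* consists of some $\psi\in\Psi$ and a repair sequence $(k_t)\in\mathbb Z^T$ with $\sum_t|k_t|\le U_j$. The set $\mathcal F_j$ of experts satisfies

$$\log|\mathcal F_j|\le\log|\Psi|+U_j\log(2T+1).\tag{5}$$

Each expert stores vectors $q_a,\tilde y_a$, initially zero, and uses $\hat y_a=V_a^{-1}q_a$.

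Let $b$ be a widest item of $S$. Put $w=w_t(b)$ and $\kappa=\min\{1,1/w\}$, and let $\mathbf c$ be row $b$ of $I-H$. The learner plays $a\in S$ with probability $|\mathbf c_a|/\|\mathbf c\|_1$ and sets $o_t=\|\mathbf c\|_1\operatorname{sgn}(\mathbf c_{a_t})r_t$. Three updates follow.

1. *Repair.* Each expert adds $k_t(\theta_j/w)H_{ba}\bar V_a^{-1}x_t$ to $\tilde y_a$, for every $a\in S$.
2. *Regression.* Each expert forms $\tilde o_t=o_t-\mathbf c^\top\psi_t+\sum_aH_{ba}x_t^\top\tilde y_a$ and adds $\kappa^2\tilde o_tx_t$ to $q_b$. The unit adds $\kappa^2x_tx_t^\top$ to $V_b$.
3. *Reset.* If $\det V_b>2\det\bar V_b$, the unit sets $\bar V_b=V_b$ and each expert sets $\tilde y_b=\hat y_b$.

An expert predicts the contrast by $(I-H)\big(x_t^\top\hat y_a+\psi_t(a)\big)_{a\in S}$.

**Audits.** The unit has two *aggregators*. Each predicts $W\mu_t$ for a known matrix $W$, using a set $\mathcal F$ of experts and a parameter $v$.

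- For the contrast, $W=I-H$, $\mathcal F=\mathcal F_j$ and $v=2^j$.
- For the smooth part, $W=H$, $\mathcal F=\Phi$ and $v=\Lambda$. Expert $\phi$ predicts $H\phi_t$.

In both cases, Lemma 1 gives

$$|S|\,\|W_a\|_2^2\le v,\qquad|S|\,|W_{ab}|\le v,\qquad\|W\mu_t\|_\infty\le\sqrt v.\tag{6}$$

Write $\tau=\tau_\ell$ and $\varphi(f)=(\|f\|_\infty-3\tau)_+$. Let $f^F$ be the prediction of expert $F$, clipped to the box $[-\sqrt v,\sqrt v]^S$. The aggregator holds weights $\omega_F$, initially $1/|\mathcal F|$. It outputs a minimizer $\hat f$ of $\sum_F\omega_F\varphi(f^F-\hat f)$ in this box.

Clipping never increases this objective, so $\hat f$ is a global minimizer. We can therefore choose subgradients with

$$\sigma^F\in\partial\varphi(f^F-\hat f),\qquad\sum_F\omega_F\sigma^F=0.\tag{7}$$

In an audit, the learner plays a uniformly random $a_t\in S$. With $\eta=\tau/(7v)$, each aggregator then updates

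$$\omega_F\leftarrow\omega_F\exp\big(\eta(\Gamma^F-\tau\|\sigma^F\|_1)\big),\qquad\Gamma^F=\big\langle\sigma^F,\ |S|\,r_tW_{\cdot,a_t}-\hat f\big\rangle.$$

The weights change only in audits.

#### 3.2.2. Phase 2: Online Recommendation

Set $A^1=\mathcal A_t$. For $\ell=1,\dots,L$, do the following.

1. If some $a\in A^\ell$ has $\alpha_t\beta_t(a)>\epsilon_\ell$, stop. The *default action* is to play that item.
2. Partition $A^\ell$ by Lemma 1. If some $S_j$ contains an item whose width in unit $(\ell,j)$ exceeds $\epsilon_\ell$, stop. The default action is a measurement in that unit.
3. Otherwise the level is *completed*. On each block, let $\hat\mu^\ell$ be the sum of the two aggregators' outputs. Set
$$A^{\ell+1}=\{a\in A^\ell:\hat\mu^\ell(a)\ge\max\hat\mu^\ell-16\tau_\ell\}.$$

If all levels are completed, the default action is to play any item of $A^{L+1}$.

#### 3.2.3. Phase 3: Online Profiling from Explanations

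This phase is needed only when profiles are not supplied. It builds them from tags.

**Assumption 2. (Sparse and Delayed Tags)** *Conditionally on the past and on $(u_t,a_t)$, the tags behave independently, and tag $v$ is reported with a fixed unknown probability $\rho_v$. Given that it is reported, its value follows (2). Let $A$ have rows $\rho_v\boldsymbol s_v^\top$. The learner knows bounds $\bar\rho\ge\sum_v\rho_v$ and $\varsigma>0$ with $A^\top A\succeq\varsigma^2I_{2d}$. It also knows $D$ such that the reports from all but the latest $D$ visits of each user, and of each item, have arrived.*

We call $\rho=\varsigma^2/\bar\rho$ the *effective rate*. Note that $\rho\le\min\{1,\bar\rho\}$. For $2d$ orthonormal tags, each reported with probability $\varrho$, we have $\rho=\varrho/(2d)$.

Take $p=\lceil C(d+\log(2/\delta))\rceil$ and $\iota'=\log(2p(M+N)T/\delta)$. Before the first round, draw a matrix $G$ with $p$ rows, one column per tag, and independent uniform entries $\pm1/\sqrt p$. Let $\zeta_s$ be the vector of tag values in round $s$, with zero for unreported tags.

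Consider a user or item with $n'$ earlier visits, and put $n=(n'-D)_+$.

- If $n<\iota'/\rho$, use the zero profile with radius $1$.
- Otherwise, average $G\zeta_s/(6\bar\rho)$ over the first $n$ visits and project onto the unit ball. Use radius $8\sqrt{\iota'/(\rho n)}$.

The tag vectors are never estimated.

#### 3.2.4. Overall Process of FlatRepair

**Algorithm 1** FlatRepair. For $t=1,\dots,T$:

1. Receive $u_t$ and $\mathcal A_t$, and obtain the profiles.
2. Compute the completed levels and the default action by Phase 2.
3. Draw unit $(\ell,j)$ with probability $\gamma_\ell=2^{\ell-L-1}/J$, and no unit with the remaining probability.
4. If the drawn unit belongs to a completed level and its block is nonempty, audit it. Otherwise carry out the default action.

### 3.3. Regret Analysis of FlatRepair

The next three lemmas show that an accurate expert exists, that the aggregators nearly match it, and that accurate predictions give small regret.

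**Lemma 2. (Existence of an Accurate Expert)** *Fix a unit $(\ell,j)$. With probability at least $1-N\delta_0$, if (3) holds in every round, then some $F\in\mathcal F_j$ predicts the contrast within $\tau_\ell$ in sup norm whenever level $\ell$ is completed.*

**Lemma 3. (Aggregation in Sup Norm)** *Fix an aggregator. With probability at least $1-2\delta_0$, if some expert has $\|f_t^F-W_t\mu_t\|_\infty\le\tau$ in all audits, then*

$$\sum_{\text{audits }t}\big(\|\hat f_t-W_t\mu_t\|_\infty-4\tau\big)_+\le\frac{14v}{\tau}\log\frac{|\mathcal F|}{\delta_0}.$$

For a nonempty block of a completed level, define

$$e_t(\ell,j)=\min\Big\{1,\ \big(\max_{a\in S_j}|\hat\mu^\ell(a)-\mu_t(a)|-8\tau_\ell\big)_+\Big\}.$$

In all other cases, put $e_t(\ell,j)=0$.

**Lemma 4. (Regret at Time $t$)** *Playing any item of $A^\ell$ incurs regret at most $32\tau_{\ell-1}+2\sum_{i,j}e_t(i,j)$.*

**Theorem 1. (Cumulative Regret until Time $T$)** *With probability at least $1-\delta$, if (3) holds in every round, then FlatRepair satisfies*

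$$R(T)\le C\iota^{5/2}\sqrt{\mathcal DT}+C\Lambda^{3/2}\sum_{t=1}^T\alpha_t\beta_t(a_t).$$

*In particular, for $p=d$ and $d'=0$,*

$$R(T)=\tilde O\Big(d\sqrt{MT}+d^2\sqrt{NT}+d^{3/2}\sum_t\alpha_t\beta_t(a_t)\Big).$$

**Corollary 1. (Regret with Sparse and Delayed Explanations)** *Under Assumption 2, FlatRepair with the profiles of Phase 3 and $B=12\bar\rho/\varsigma$ satisfies, with probability at least $1-3\delta$,*

$$R(T)=\tilde O\Big(d\sqrt{MT}+d^2\sqrt{NT}+d^{3/2}\sqrt{MN}\,\big(D+\tfrac1\rho\big)+\sqrt{(K+d)\,d'(M+N)T}\Big).$$

### 3.4. Discussions

Theorem 1 answers **Problem 1**. Estimates that converge geometrically, as assumed in [1], make $\sum_t\alpha_t\beta_t$ bounded. Suppose instead that the error at the $n$-th visit of a user or item is only $n^{-1/4}$. Cauchy–Schwarz then gives $\sum_t\alpha_t\beta_t\le2(MN)^{1/4}\sqrt T$, so the regret is still $\tilde O(\sqrt{(M+N)T})$ at fixed dimension.

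Corollary 1 answers **Problem 2**. For $d'=0$, the same rate holds whenever

$$D+1/\rho\le\sqrt{T/\min\{M,N\}}.$$

Thus, for $M=N$, the average user need only tag about the square root of their number of visits. No initialization, incoherence or diversity condition on users or items is required. At the other extreme, treating all coordinates as personal recovers the rate of [4].

## 4. Lower Bounds

We now show that these guarantees are nearly optimal. All noises here are standard Gaussian, and all reward matrices have rank at most one. The *two-tag model of rate $\varrho$* has $d=1$ and tag vectors $(1,0)$ and $(0,1)$, each reported immediately with probability $\varrho$. Put $N_0=\min\{M,N\}$ and

$$\Upsilon(k)=\exp\big(C(\log k)^{2/3}\big)=k^{o(1)}.$$

**Theorem 2. (Lower Bounds on Cumulative Regret)** *There is an absolute constant $k_*$ such that the following statements hold for every learner.*

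*(a) Let $K\ge2$, $T\ge\max\{M,N\}$ and $d'=0$. Some environment forces $\mathbb ER(T)\ge c\sqrt{(M+N)T}$, even with two tags of rate one and profiles of any radii at least $\sqrt{\max\{M,N\}/T}$.*

*(b) Let $k_*\le k\le\min\{K,N_0\}$ and $T\ge kN_0$. In each of the following settings, some environment forces*

$$\mathbb ER(T)\ge\sqrt{kN_0T}/\Upsilon(k).$$

1. *$d'=0$, there are no tags, and the profiles have constant radii $\alpha,\beta\le1$ with $\alpha\beta\ge\sqrt{kN_0/T}$.*
2. *$d'=0$, no profiles are supplied, and the two tags have rate $\varrho\le\min\{k^{-1}\sqrt{N_0/T},\,k^{-2}\}$.*
3. *$d'=1$, the shared vectors are known exactly, and tags arrive at any rate.*

**Corollary 2. (Minimax Regret with Profiles)** *Let $M=N$, $2\le K\le N\le T$, $p=d$, $B=1$ and $d'=0$. With no tags and constant radii $\alpha,\beta\in[\sqrt{N/T},1]$, the minimax expected regret is*

$$\min\big\{\sqrt{NT}+\alpha\beta T,\ \sqrt{KNT}\big\}$$

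*up to a factor $\operatorname{poly}(d,\log T)\,\Upsilon(K)$.*

We draw three conclusions for $M=N$. The first and third use the fact that the construction for (b) visits each user and item at most $T/N$ times, apart from final padding rounds.

First, the exponent $1/4$ is sharp. If the radii are $n^{-\chi}$ with $0\le\chi<1/4$, setting 1 applies with $k=(T/N)^{1-4\chi}$, provided $k_*\le k\le K$. The regret then exceeds $\sqrt{NT}$ by a factor $k^{1/2-o(1)}$.

Second, the tag threshold $\sqrt{N/T}$ is sharp. For $T\ge K^2N$, lowering the rate below it by a factor $k\in[k_*,K]$ forces regret at least $k^{1/2-o(1)}\sqrt{NT}$. With no tags and $K=N$, the minimax regret is $N^{1-o(1)}\sqrt T$ up to logarithms, for every $T\ge N^2$.

Third, the delay term is nearly necessary for $k_*\le D\le K$ and $T\ge DN$. Run the construction with $k=D$ during the first $DN$ rounds. No report needs to arrive while it runs, and the regret is at least $DN/\Upsilon(D)$.

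## 5. Conclusion and Future Work

We have replaced the geometric convergence assumed in [1] by a sharp condition on the product of two errors. Sparse and delayed tags meet this condition and remove the polynomial dependence on the size of the candidate sets. For latent coordinates that tags do not see, that dependence is unavoidable.

Several questions remain. Like the algorithms of [5], FlatRepair enumerates exponentially many experts. We report no experiments and make no claim about the algorithm of [1] itself. We have not optimized the powers of $d$ or of the logarithm, and the latter exceeds the power stated in [1]. Theorem 2(b) is nearly tight only for comparable $M$ and $N$. Finally, when the tag rate is a factor $k$ below its threshold, our bounds place the increase in regret between $k^{1/2-o(1)}$ and $\tilde O(k)$.

## A. Proof of Lemma 1 (Flat Blocks)

Let $\lambda=(2B^2T)^{-2}$. For a set $S$, let $Z$ have rows $z(a)^\top$, and put $\Sigma=\lambda I+Z^\top Z$ and $H=Z\Sigma^{-1}Z^\top$. Then $0\preceq H\prec I$.

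Start with $j=J-1$ and the whole set, which has at most $2^j$ items. While some item has $H_{aa}>\Lambda2^{-j}$, remove it and recompute $H$. Each removal multiplies $\det\Sigma$ by $1-H_{aa}<\exp(-\Lambda2^{-j})$. The total decrease of $\log\det\Sigma$ is at most $p\log(1+K/\lambda)\le\Lambda/2$. Hence fewer than $2^{j-1}$ items are removed. Let $S_j$ be the remaining items, and repeat on the removed items with $j-1$. At $j=0$, nothing is removed.

On $S_j$ we have $|H_{ab}|\le\sqrt{H_{aa}H_{bb}}\le\Lambda2^{-j}$ and $\|H_a\|_2^2=(H^2)_{aa}\le H_{aa}$. Cauchy–Schwarz gives $\|H_a\|_1\le\sqrt\Lambda$. Finally, $z(a)-\sum_bH_{ab}z(b)=\lambda\Sigma^{-1}z(a)$, whose squared norm is at most $\lambda H_{aa}\le\lambda$. ∎

## B. Proof of Lemma 2 (Existence of an Accurate Expert)

**Preliminaries.** Whenever the unit measures or predicts, all items of its block satisfy $\alpha_t\beta_t(a)\le\epsilon_\ell$. Let $Y_t=(x_t^\top y_a)_{a\in S}$. By (4), the vector $\mu_t-Y_t-\psi_t^*$ is within $2\epsilon_\ell$ of $Z\nu_t$ in sup norm. The rows of $I-H$ have $\ell_1$ norm at most $2\sqrt\Lambda$, and Lemma 1 gives $\|(I-H)Z\nu_t\|_\infty\le1/T\le\epsilon_\ell$. Therefore

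$$\|(I-H)(\mu_t-Y_t-\psi_t^*)\|_\infty\le5\sqrt\Lambda\,\epsilon_\ell.\tag{8}$$

A measurement of $b$ multiplies $\det V_b$ by $1+\min\{1,w^2\}$. The total increase of $\log\det V_b$ is at most $p\log(1+B^2T)\le\Lambda/4$. So each item is reset at most $\Lambda/2$ times, and

$$\sum_{\text{measurements of }b}\min\{1,w^2\}\le\Lambda.\tag{9}$$

The variable $\xi_t=o_t-\mathbf c^\top\mu_t$ is conditionally centered. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $2\|\mathbf c\|_1^2\le8\Lambda$.

We use Theorem 1 of [13]. Let $X_t$ be predictable, let $\xi'_t$ be conditionally sub-Gaussian with variance proxy $\sigma^2$, and let $V=V_0+\sum X_tX_t^\top$. Then, with probability at least $1-\delta_0$ and at all times,

$$\Big\|\sum\xi'_tX_t\Big\|_{V^{-1}}^2\le\sigma^2\Big(\log\frac{\det V}{\det V_0}+2\log\frac1{\delta_0}\Big).$$

Apply this to the measurements of $b$, with $X_t=\kappa x_t$ and $\xi'_t=\kappa\xi_t$. With probability at least $1-N\delta_0$, for all items and times,

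$$\Big\|\sum_{\text{measurements of }b}\kappa^2\xi_tx_t\Big\|_{V_b^{-1}}\le3\Lambda.\tag{10}$$

The rest of the proof is deterministic on this event.

**The expert.** Take $\psi=\psi^*$. We define the repairs round by round and check the budget afterwards. Define a potential $\Pi$ and, in a measurement of $b$, a reference error $E$ by

$$\Pi=\sum_{a\in[N]}\|\tilde y_a-y_a\|_{\bar V_a}^2,\qquad E=\sum_{a\in S}H_{ba}x_t^\top(\tilde y_a-y_a).$$

Since $\bar V_a\preceq V_a$ and $\det V_a\le2\det\bar V_a$, we have $V_a\preceq2\bar V_a$. Since $b$ is a widest item,

$$\Xi:=\sum_aH_{ba}^2\|x_t\|_{\bar V_a^{-1}}^2\le2w^2\Lambda2^{-j}=w^2/\theta_j.$$

While $|E|>w$, apply a repair with coefficient $-\operatorname{sgn}E$. This moves $E$ toward zero by $\theta_j\Xi/w\le w$, so its sign is preserved. It changes $\Pi$ by

$$-2\theta_j|E|/w+\theta_j^2\Xi/w^2\le-\theta_j.\tag{11}$$

As $\Pi\ge0$, the loop ends, with $|E|\le w$. Let $k_t$ be the signed number of repairs made, and let $k_t=0$ in rounds without a measurement.

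**Accuracy.** After the repairs,

$$\tilde o_t-x_t^\top y_b=\xi_t+\mathbf c^\top(\mu_t-Y_t-\psi_t^*)+E.$$

A measurement has $w>\epsilon_\ell$. So, by (8), the last two terms sum to a bias $\Delta_t$ with $|\Delta_t|\le6\sqrt\Lambda\,w$. Using $\sum\kappa^2x_tx_t^\top\preceq V_b$ and (9),

$$\Big\|\sum\kappa^2\Delta_tx_t\Big\|_{V_b^{-1}}\le\Big(\sum\kappa^2\Delta_t^2\Big)^{1/2}\le6\Lambda.$$

The regularizer contributes at most $\|y_b\|/B\le1$. Together with (10), this gives, at all times,

$$\|\hat y_b-y_b\|_{V_b}\le1+3\Lambda+6\Lambda\le10\Lambda.\tag{12}$$

In a completed level, all widths are at most $\epsilon_\ell$. By (8) and (12), the predicted contrast has error at most $2\sqrt\Lambda\cdot10\Lambda\epsilon_\ell+5\sqrt\Lambda\epsilon_\ell\le\tau_\ell$.

**Budget.** Initially $\Pi\le N$. It increases only at resets, each time by at most $100\Lambda^2$, by (12). There are at most $N\Lambda/2$ resets. By (11),

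$$\sum_t|k_t|\le(N+50N\Lambda^3)/\theta_j\le200N\Lambda^42^{-j}.$$

The expert therefore belongs to $\mathcal F_j$. ∎

## C. Proof of Lemma 3 (Aggregation in Sup Norm)

We have $\varphi(f)=\max_{\|\sigma\|_1\le1}(\langle\sigma,f\rangle-3\tau\|\sigma\|_1)$, and the subgradients are the maximizers. Thus $s_F:=\|\sigma^F\|_1\le1$ and

$$\langle\sigma^F,f^F-\hat f\rangle=\varphi(f^F-\hat f)+3\tau s_F.\tag{13}$$

Condition on everything before the item of an audit is drawn. The mean of $\Gamma^F$ is $\bar\Gamma^F=\langle\sigma^F,W\mu_t-\hat f\rangle$, and $|\bar\Gamma^F|\le2\sqrt v\,s_F$.

The random part of $\Gamma^F$ is $h(a_t)r_t$, where $h=|S|W^\top\sigma^F$. By (6), $|h(a)|\le v$ and $\mathbb Eh(a_t)^2\le vs_F$. In particular, $|\eta h|\le1/7$. Sub-Gaussianity and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathbb Ee^{\pm\eta hr_t}\le\mathbb Ee^{\pm\eta h\mu_t+\eta^2h^2/2}\le1\pm\eta\,\mathbb E[h\mu_t]+3\eta^2vs_F.$$

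Hence

$$\mathbb E\exp\big(\pm\eta(\Gamma^F-\bar\Gamma^F)\big)\le\exp(3\eta^2vs_F).\tag{14}$$

Since $\eta\tau=7\eta^2v$, the expected multiplier of $\omega_F$ is at most

$$\exp(\eta\bar\Gamma^F-4\eta^2vs_F)\le\exp\big(\eta\bar\Gamma^F-(\eta\bar\Gamma^F)^2\big)\le1+\eta\bar\Gamma^F.$$

The last step uses $|\eta\bar\Gamma^F|\le1/2$. By (7), $\sum_F\omega_F\bar\Gamma^F=0$. The total weight is therefore a supermartingale starting at one. By Markov's inequality, with probability at least $1-\delta_0$, every $F$ satisfies

$$\eta\sum_{\text{audits}}(\Gamma^F-\tau s_F)\le\log(|\mathcal F|/\delta_0).$$

Next use the minus sign in (14), Markov's inequality and a union bound. With probability at least $1-\delta_0$, every $F$ satisfies

$$\eta\sum_{\text{audits}}(\bar\Gamma^F-\Gamma^F-\tau s_F)\le\log(|\mathcal F|/\delta_0).$$

Both bounds are uniform in $F$, so they apply to an expert chosen in hindsight. For an accurate expert, (13) gives

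$$\bar\Gamma^F-2\tau s_F\ge\varphi(f^F-\hat f)\ge(\|\hat f-W\mu_t\|_\infty-4\tau)_+.$$

Adding the two bounds proves the lemma. ∎

## D. Proof of Lemma 4 (Regret at Time $t$)

Regret in one round is at most $2$. So the claim is trivial if $\ell=1$ or some $e_t(i,j)=1$. Otherwise, for $i<\ell$, put $e^i=\max_je_t(i,j)$ and $\mu^i=\max_{A^i}\mu_t$. Then $|\hat\mu^i-\mu_t|\le8\tau_i+e^i$ on $A^i$.

If the best item of $A^i$ is eliminated, the maximizer of $\hat\mu^i$ beats it by more than $16\tau_i$ in predicted reward. Hence $\mu^{i+1}\ge\mu^i-2e^i$ in all cases. Also, every item of $A^{i+1}$ has mean at least $\mu^i-32\tau_i-2e^i$. Apply the first inequality for $i<\ell-1$ and the second for $i=\ell-1$. ∎

## E. Proof of Theorem 1 (Cumulative Regret until Time $T$)

Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Then $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-\bar X_t/2}$ and $\mathbb E[e^{X_t}\mid\text{past}]\le e^{2\bar X_t}$. So each of the following fails with probability at most $\delta_0$:

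$$\sum\bar X_t\le2\sum X_t+4\iota,\qquad\sum X_t\le2\sum\bar X_t+2\iota.\tag{15}$$

For each unit we use Lemma 2 once, Lemma 3 twice, and the first inequality in (15) once. We use the second inequality once overall. The total failure probability is at most $(LJ(N+5)+1)\delta_0\le\delta$. It remains to sum the two terms of Lemma 4.

**Excess errors.** The contrast aggregator has an accurate expert by Lemma 2. The smooth aggregator has $\phi^*$, whose error is at most $\sqrt\Lambda/T\le\tau_\ell$. By (6), clipping preserves their accuracy. Lemma 3 and (5) give

$$\sum_{\text{audits of }(\ell,j)}e_t(\ell,j)\le\frac{14}{\tau_\ell}\Big(2^j\log\frac{|\mathcal F_j|}{\delta_0}+\Lambda\log\frac{|\Phi|}{\delta_0}\Big)\le\frac{C\iota\mathcal D}{\tau_\ell}.$$

Here we used $2^jU_j\le200N\Lambda^4$ and $2^j\le2K\le2N$.

The value $e_t(\ell,j)$ is fixed before the unit is drawn. Apply (15) to its product with the indicator that this unit is audited. Since $\gamma_\ell\tau_\ell=2^{-L-1}/J$, we obtain $\sum_te_t(\ell,j)\le C\iota J\mathcal D2^L$. As $L,J\le C\iota$, all units together contribute at most $C\iota^4\mathcal D2^L$.

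**The terms $\tau_{\ell-1}$.** There are four kinds of rounds.

1. *Audits.* The conditional mean contribution of a round is at most $\sum_\ell J\gamma_\ell\tau_{\ell-1}=L2^{-L}$. By (15), the total is at most $2LT2^{-L}+2\iota$.
2. *Plays of an item with $\alpha_t\beta_t(a)>\epsilon_\ell$.* Each contributes $\tau_{\ell-1}=50\Lambda^{3/2}\epsilon_\ell\le50\Lambda^{3/2}\alpha_t\beta_t(a_t)$.
3. *Measurements.* By (9), each unit of level $\ell$ makes at most $N\Lambda/\epsilon_\ell^2=625N\Lambda^44^\ell$ measurements. Their total contribution is at most $CJN\Lambda^42^L$.
4. *Plays from $A^{L+1}$.* These contribute at most $T2^{-L}$.

Therefore

$$R(T)\le C\iota T2^{-L}+C\iota^4\mathcal D2^L+C\Lambda^{3/2}\sum_t\alpha_t\beta_t(a_t).$$

Since $2^L$ is within a factor two of $\sqrt{T/(\iota^3\mathcal D)}$, the theorem follows. ∎

## F. Proof of Corollary 1 (Regret with Sparse and Delayed Explanations)

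We use Theorem 4.6.1 of [21]. Consider a $p\times k$ matrix with independent centered isotropic rows of bounded sub-Gaussian norm. Its least singular value is at least $\sqrt p-C(\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.

Apply this to $\sqrt p\,G$ times an orthonormal basis of the range of $A$. It gives $\sigma_{\min}(GA)\ge\varsigma/2$ with probability at least $1-\delta$. Fix such a $G$. Let $P$ and $Q$ be the first and last $d$ rows of $6\bar\rho(GA)^+$. Their norms are at most $B$.

The conditional mean of $\zeta_t$ is $A(\boldsymbol m_{u_t},\boldsymbol n_{a_t})$. A reported tag has mean $\vartheta$ with $|\vartheta|\le\sqrt2$. For $|\lambda|\le1/2$,

$$\mathbb Ee^{\lambda\zeta_t(v)}\le1+\rho_v\big(e^{\lambda\vartheta+\lambda^2/2}-1\big)\le\exp(\lambda\rho_v\vartheta+4\lambda^2\rho_v).$$

By independence across tags, each centered coordinate of $\sqrt p\,G\zeta_t$ has conditional moment generating function at most $e^{4\lambda^2\bar\rho}$.

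For $n\ge\iota'/\rho\ge\iota'/\bar\rho$, apply the exponential Markov inequality to the first $n$ visits of a user or item, with $\lambda=\pm\frac12\sqrt{\iota'/(\bar\rho n)}$. Take a union bound over coordinates, users, items and $n$. With probability at least $1-\delta$, every average of $G\zeta_s$ used in Phase 3 is within $4\sqrt{\bar\rho\iota'/n}$ of the average of its conditional means.

Those means have norm at most $\sqrt2\bar\rho$, because the columns of $G$ are unit vectors. So each average has norm at most $6\bar\rho$, and the projection does nothing.

For a user $u$, the averaged mean is $GA(\boldsymbol m_u,\bar{\boldsymbol n})$, where $\bar{\boldsymbol n}$ averages the items shown. The map $P/(6\bar\rho)$ sends this to $\boldsymbol m_u$, whichever items were chosen. Hence

$$\|Px_t-\boldsymbol m_u\|\le\frac2\varsigma\cdot4\sqrt{\bar\rho\iota'/n}=8\sqrt{\iota'/(\rho n)}.$$

Items are symmetric, and zero profiles have error at most one. Thus (3) holds.

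Over the visits of one user or item, the squared radii sum to at most $D+C\iota'\log(eT)/\rho$. Cauchy–Schwarz gives

$$\sum_t\alpha_t\beta_t(a_t)\le\sqrt{MN}\,\big(D+C\iota'\log(eT)/\rho\big).$$

Theorem 1 completes the proof. ∎

## G. Proofs of Theorem 2 and Corollary 2 (Lower Bounds)

We bound the average regret under a prior. Unused rounds come last and have singleton candidate sets.

**Part (a).** Let $R=\lfloor T/\max\{M,N\}\rfloor$ and $\epsilon=1/(4\sqrt R)$.

If $M\ge N$, take two items with values $+1$ and $-1$, and give the users independent uniform values $\pm\epsilon$. Offer the pair $R$ times to each user. If $M<N$, take one user with value $1$ and $\lfloor N/2\rfloor$ pairs of items. In each pair, one item has value $0$ and the other has an independent uniform value $\pm\epsilon$. Offer each pair $R$ times. Profiles are zero for the random values and exact for the others.

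Flipping one sign changes at most $2R$ Gaussian means, each by $2\epsilon$. The KL divergence is at most $4R\epsilon^2=1/4$. By Pinsker's inequality, the learner errs with probability at least $1/4$ in every used round. Each error costs at least $\epsilon$, which proves (a).

**Part (b): the graph.** Let $n=\lceil\exp((\log k)^{2/3})\rceil$ and $r=\lfloor\log k/\log n\rfloor$. Behrend's theorem [18] gives a set $\mathcal B\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ with no nontrivial three-term progression and with size $q\ge ne^{-C\sqrt{\log n}}$. It has no such progression modulo $n$ either, since sums of two elements lie in $[2,n]$.

Put $k_0=q^r$. For $k\ge k_*$,

$$2\le k_0\le n^r\le k<n^{r+1},\qquad k_0/n^r\ge e^{-C(\log k)^{2/3}}.\tag{16}$$

One *copy* has user set $\mathbb Z_n^r$ and item set $\mathbb Z_n^r$. The pair $(u,a)$ is an edge if $a-u\in\mathcal B^r$, so all degrees equal $k_0$. We use $\lfloor N_0/n^r\rfloor$ independent copies, which contain at least $N_0/2$ users.

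**The prior.** Give every word over $\mathcal B$ of length less than $r$ an independent uniform label $i(\cdot)\in\mathbb Z_n$. Each word $b\in\mathcal B^r$ defines a *special* edge by

$$u(b)_j=i(b_1\cdots b_{j-1})+b_j,\qquad a(b)_j=i(b_1\cdots b_{j-1})+2b_j.$$

If $b$ and $b'$ first differ at $j$, then $a(b')_j-u(b)_j=2b'_j-b_j\notin\mathcal B$. So the special edges form an induced matching. An edge determines its word and the $r$ labels along it. Hence each edge is special with probability $n^{-r}$.

Set

$$s=10^{-3}/\sqrt n,\qquad R=\lfloor T/(N_0k_0)\rfloor\ge1,\qquad\epsilon=\sqrt{s/R}\le\sqrt{kN_0/T}\le1.$$

Give the endpoints of special edges independent uniform values $\pm\sqrt\epsilon$, and give all other vertices the value zero. Special edges then have mean $\pm\epsilon$, and all other edges have mean zero.

This describes setting 2. In setting 1, use user and item magnitudes at most $\alpha$ and $\beta$ whose product is $\epsilon$, together with zero profiles. In setting 3, put the values in the personal coordinate and make all shared vectors zero. Both cases reduce to setting 2 with $\varrho=0$.

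**The candidate sets.** Each user receives $R$ *sweeps* of $k_0$ rounds. A sweep first offers all neighbors of the user and removes each item once it is chosen. Thus every edge is played exactly $R$ times. We can therefore draw all feedback in advance, as a table indexed by edges and sweeps.

**Indistinguishability.** Fix a copy and an edge $e$. Let $\mathbb P_e$ be the law of the copy's table given that $e$ is special with positive mean. Let $\mathbb P_0$ be its law when all values in the copy are zero. We claim that

$$\operatorname{TV}(\mathbb P_e,\mathbb P_0)\le1/4.\tag{17}$$

Draw two independent instances from the conditioned prior. The quantity $1+\chi^2(\mathbb P_e\|\mathbb P_0)$ is the expectation, over this pair, of the $\mathbb P_0$-mean of the product of their likelihood ratios. A click with means $x,x'$ in the two instances contributes a factor $e^{xx'}$. A possible tag contributes

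$$1+\varrho(e^{xx'}-1)\le\exp\big(\varrho xx'+\varrho(xx')^2\big).$$

For each vertex, let $\xi\in\{0,\pm1\}$ be the sign of the product of its two values. At most $2k_0$ of these signs are nonzero. With $s'=\varrho Rk_0\epsilon$,

$$1+\chi^2\le e^{2k_0s'\epsilon}\ \mathbb E\exp\Big(s\sum_{(u,a)\text{ special in both}}\xi_u\xi_a+s'\sum_{\text{vertices}}\xi\Big).$$

Given the labels, the nonzero signs away from the endpoints of $e$ are independent and uniform. Let $O$ count the edges other than $e$ that are special in both instances. These edges are disjoint. Cauchy–Schwarz and $\cosh x\le e^{x^2/2}$ give

$$1+\chi^2\le\exp\big(s+2s'+2k_0s'^2+2k_0s'\epsilon\big)\big(\mathbb Ee^{2s^2O}\big)^{1/2}.\tag{18}$$

A leaf of the word tree gives a common edge exactly when the two labelings agree at all its proper ancestors. For an unconditioned subtree of height $h$, let $O_h$ count the leaves for which this holds within the subtree. Put $1+\lambda_h=\mathbb Ee^{2s^2O_h}$. Then $\lambda_0\le4s^2$. Labels at the root agree with probability $1/n$, so

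$$\lambda_h=\frac{(1+\lambda_{h-1})^q-1}{n}\le\frac58\lambda_{h-1}.$$

The inequality follows by induction from $q\lambda_0\le2\cdot10^{-6}$ and $q\le n/2$.

The conditioning fixes only the labels on the path of $e$. Off that path hang $q-1$ independent subtrees of each height below $r$. Hence

$$\mathbb Ee^{2s^2O}\le\exp\Big(q\sum_h\lambda_h\Big)\le e^{10^{-5}}.$$

The two bounds on $\varrho$ give $k_0s'^2\le\varrho^2k_0^2sT/N_0\le s$ and $k_0s'\epsilon=\varrho k_0^2s\le s$. By (18),

$$\log(1+\chi^2)\le5s+2\sqrt s+10^{-5}<0.1.$$

Since $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, this proves (17).

**Regret.** Fix a sweep of user $u$. For each edge $e$ at $u$, let $\pi(e)\in\{0,\dots,k_0-1\}$ count the rounds of the sweep before $e$ is played. It is a function of this copy's table, the other tables and the learner's randomness. The last two are independent of this copy.

We always have $\sum_e\pi(e)=k_0(k_0-1)/2$. So (17) yields

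$$\sum_e\mathbb E_e\pi(e)\ge\sum_e\Big(\mathbb E_0\pi(e)-\frac{k_0-1}4\Big)\ge\frac{k_0^2}8.$$

If $e$ is special and positive, the sweep costs $\epsilon\pi(e)$. These events are disjoint, and each has probability $n^{-r}/2$. A sweep thus has expected regret at least $\epsilon k_0^2/(16n^r)$.

There are at least $N_0R/2$ sweeps, and $R\ge T/(2N_0k_0)$. Hence

$$\mathbb ER(T)\ge\frac{k_0}{46\,n^r}\sqrt{s\,k_0N_0T}.$$

By (16) and the choice of $n$, this is at least $\sqrt{kN_0T}/\Upsilon(k)$. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 1 with $\delta=1/T$. Either use the profiles, or treat all coordinates as personal, with $p=1$ and zero radii, whichever gives the smaller bound.

For the lower bound, put $k=\min\{K,(\alpha\beta)^2T/N\}$. The claimed rate is at most $\sqrt{NT}+\sqrt{kNT}$, and $T\ge kN$. If $k<k_*$, Theorem 2(a) suffices. Otherwise apply Theorem 2(b) in setting 1. ∎
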